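# BEYOND PARALLELISM CONFIGURATIONS: THE COMMUNICATION COST OF EXACT SGD ON RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel training frameworks tune the degrees of data, tensor and pipeline parallelism, none of which changes the iterates of stochastic gradient descent (SGD). We ask whether another way of producing the same iterates can communicate less than all of these configurations. We study residual feed-forward networks with $L$ blocks of width $d$, batch size $B$, and $P=pL$ equally loaded devices. Our model has exact real arithmetic, a fixed schedule, a black-box activation and arbitrary differentiable local computation. It permits coding and fast matrix multiplication, and it counts words but not latency.

For small batches, polynomial savings are possible. If $B\le d/(2\sqrt p)$, every implementation that forms the gradient moves $\Omega(d/\sqrt p)$ words per token through its busiest device. With extra memory and under divisibility conditions, our method moves $O(d/p^{2/3})$ words when $B\ge p^{1/3}$, and $O(d/p^{0.843})$ words with fast multiplication when $B\ge\sqrt p$. No implementation moves fewer than $d/(8p)$.

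For large batches, $B\gg\max\{d,pd\}$, every implementation sends at least $(4-o(1))\sqrt{P\Theta\Lambda}-2\Theta-2\Lambda$ words per step, where $\Theta$ is the number of weights and $\Lambda=Bd$. Data and pipeline parallelism attain this bound, including its constant, whenever their ideal degrees are integers dividing $B$ and $L$.

## 1 INTRODUCTION

Large neural networks (NNs) are trained on many devices at once. The work is divided by data parallelism (DP), tensor parallelism (TP) and pipeline parallelism (PP) (Huang et al., 2019; Rajbhandari et al., 2020; Shoeybi et al., 2020). A *parallelism configuration* (PC) specifies how these are combined. Since synchronous PCs all produce the same iterates, one can choose among them on speed alone. The tuner OPPA (Anonymous, n.d.) does so by Bayesian optimization, with a prior built from the computation and communication costs of the three dimensions.

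A tuner can only be as good as its search space. *Many other programs also produce the same iterates.* They may reassociate products across training steps, use fast matrix multiplication, or mix gradients and activations in one message. Classical communication lower bounds do not apply to such programs, because they fix the multiplications to be performed.

In this paper, we compare PCs with this larger class. In Sec. 3, we define *implementations* of exact SGD on residual feed-forward networks. An implementation follows a fixed schedule and treats the activation as a black box, but may otherwise compute any differentiable function of what it holds. We count the words it communicates.

In Sec. 4, we introduce DEFERRED-UPDATE PARALLELISM, abbreviated as DUP, which follows the SGD trajectory without forming the gradient at each step. In Sec. 5.1, we show that for small batches, and at the price of extra memory, *DUP communicates polynomially less than every balanced implementation that forms the gradient*. Its exponent comes arbitrarily close to optimal if the matrix multiplication exponent is 2. In Sec. 5.2, we show that for large batches *the best combination of DP and PP is asymptotically optimal among balanced implementations*, provided its ideal degrees are admissible integers.

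## 2 BACKGROUND AND RELATED WORKS

In this section, we review what is known about the communication cost of training, and then the techniques we build on.

### 2.1 COMMUNICATION IN PARALLELIZED NEURAL NETWORK TRAINING

**Costs of given configurations.** Gholami et al. (2018) compare hybrid PCs by viewing each layer as a matrix product. The closest work is that of Erdil & Schneider-Joseph (2024). They tabulate the traffic of each parallelism dimension for a stack of feed-forward blocks and derive limits on training scale. Both works optimize within a given family of methods.

**Lower bounds.** Irony et al. (2004) bound the communication of a matrix product evaluated by the classical algorithm, and Al Daas et al. (2022) obtain tight constants. For All-Reduce on $J$ devices, the familiar count of $2(J-1)$ words per entry assumes uncoded partial sums. When coding is allowed, the cut-set bound of Zhou & Sun (2026) leaves a gap of up to two on standard topologies. Bounds for separate primitives also cannot simply be added, since one message may serve several of them.

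### 2.2 DEFERRED UPDATES AND RANK ARGUMENTS

**Deferred updates.** Keeping a matrix as an old copy plus a low-rank correction is a standard technique. It appears in dynamic algorithms (Sankowski, 2004), in $s$-step SGD for linear models (Devarakonda & Demmel, 2020), and in the dual form of NN layers (Irie et al., 2022). Xie et al. (2016) broadcast the factors of a gradient and rebuild it on every worker. DUP combines deferral with the parallel bilinear algorithms of McColl & Tiskin (1999) and Ballard et al. (2012). Its additional ingredient is that the correction can be stored, and extended, in encoded form.

**Rank arguments.** Bounding the number of real messages by the rank of a Jacobian goes back to Abelson (1980). Our Jacobians are those of low-rank matrix completion (Singer & Cucuringu, 2010), for which vertex deletion is a standard tool (Kalai et al., 2016). Rosén & Urrutia (2019) charge information to both senders and receivers, losing a constant factor. We charge both sides as well, and bound the overlap explicitly.

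## 3 PROBLEM SETUP

In this section, we define the network, the implementations and their costs.

The network has $L$ residual blocks, each with $d$ neurons, so there are $N=Ld$ neurons. Neuron $u$ lies in block $\ell(u)$ and has weights $w_u,v_u\in\mathbb R^d$. A step processes $B$ tokens. Token $b$ has an input $x_b=x_{0,b}$ and a loss gradient $g_b=g_{L,b}$, both in $\mathbb R^d$. With learning rate $\eta>0$, a step of SGD is

$$z_{u,b}=\langle w_u,x_{\ell(u)-1,b}\rangle,\qquad x_{\ell,b}=x_{\ell-1,b}+\sum_{\ell(u)=\ell}h_{u,b}v_u,\tag{1}$$

$$a_{u,b}=\langle v_u,g_{\ell(u),b}\rangle,\qquad g_{\ell-1,b}=g_{\ell,b}+\sum_{\ell(u)=\ell}\delta_{u,b}w_u,\tag{2}$$

$$w_u\leftarrow w_u-\eta\sum_b\delta_{u,b}x_{\ell(u)-1,b},\qquad v_u\leftarrow v_u-\eta\sum_b h_{u,b}g_{\ell(u),b}.\tag{3}$$

For an activation $\sigma$, we have $h=\sigma(z)$ and $\delta=\sigma'(z)a$. We call $(u,b)$ a *pair*, and call the entries of $x_b$ and $g_b$ *data words*. We write $\Theta=2Nd$, $\Lambda=Bd$ and $p=P/L$.

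**Definition 3.1.** An *implementation* is a fixed sequence of events on finitely many devices, divided into consecutive steps. Each device has unlimited real memory, which initially holds any function of the initial weights. The events are as follows.

- *Compute.* A device applies any differentiable map to its memory.
- *Send.* A device sends one real number, or *word*, to another device.
- *Load.* A device obtains a data word of the current step. Each data word is loaded once.
- *Call.* In a forward call, a device presents $z_{u,b}$ and is told $h_{u,b}$. In a backward call, it presents $z_{u,b}$ and $a_{u,b}$ and is told $\delta_{u,b}$.

In each step, every pair receives at least one call of each kind. Repeated calls receive the same answer. The presented values must obey Eqs. (1)–(3), whatever the data words and the answers $h,\delta$ are.

The last requirement expresses that the activation is a black box, whose values and slopes at distinct points may be arbitrary. Treating $g_b$ as data only removes an obligation. The algorithms we describe do compute $x_{L,b}$ before loading $g_b$.

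A device *touches* a pair if it makes a call on it. The *load* $F$ is the largest number of pairs that one device touches in one step. An implementation on $P$ devices is *balanced* if $F=NB/P=Bd/p$. We use two costs, each the limit inferior of an average over steps.

- The *total traffic* $C$ is the number of words sent in a step.
- The *peak traffic* $Q$ is the number of words sent, received or loaded in a step by the busiest device of that step.

Two features of this definition matter below.

$\boxed{\text{A}}$ *The current weights need not be stored anywhere.* We call an implementation *gradient-forming* if, for each step $s$ and each coordinate of each $w_u$, some device holds its gradient or its updated value during step $s$ or $s+1$. Every synchronous PC is gradient-forming, with or without sharding and checkpointing.

$\boxed{\text{B}}$ *Local computation and the assignment of pairs are unrestricted.* A lower bound can assume neither rectangular shards nor uncoded messages.

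## 4 METHOD

In this section, we describe DUP, which exploits $\boxed{\text{A}}$. Fix a bilinear algorithm that multiplies $n_0\times n_0$ matrices with $r_0$ products, where $n_0^2<r_0\le n_0^3$. Let $\omega_0=\log_{n_0}r_0$, so the classical algorithm has $\omega_0=3$. For an integer $t\ge1$, let

$$p=r_0^t,\qquad k=n_0^t=p^{1/\omega_0}.$$

Each block is assigned $p$ devices, and tokens pass through the blocks in microbatches of size $k$. Each weight matrix $W$ is handled in three steps.

**① Storing the weights.** The updates in Eq. (3) are sums of outer products. DUP maintains

$$W=\bar W+DX^\top,\tag{4}$$

where $\bar W$ is an old copy of $W$. The columns of $D,X\in\mathbb R^{d\times d}$ hold the factors of the later updates, and unused columns are zero. These three matrices and their transposes are kept encoded as operands of the bilinear algorithm.

**② Processing a batch.** Products with $W$ and $W^\top$ are evaluated through Eq. (4), so only microbatches move. At the end of the step, the $B$ new pairs of factors are appended to $D$ and $X$.

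**③ Merging the history.** Every $\lfloor d/B\rfloor$ steps, DUP replaces $\bar W$ by $W$ and clears the history.

**Theorem 4.1.** *Let $p$ and $k$ be as above. Suppose that $B\le d$, that $k$ divides $B$ and $d$, and that $p$ divides $kd$. Then DUP is a balanced implementation on $P=pL$ devices with*

$$Q=O\big(Bd/p^{2/\omega_0}\big).$$

*Each device performs $O(Bd^2/p)$ arithmetic operations per step on average and stores $O(d^2/p^{2/\omega_0})$ words. If $B\ge Lk$, the traffic and arithmetic bounds also hold when the busiest device's cost is summed over all rounds of the pipeline schedule. The constants depend only on the bilinear algorithm.*

We prove Thm. 4.1 in App. A. The traffic per token does not depend on $B$. The last claim shows that the saving is not lost to pipeline bubbles.

## 5 LOWER BOUNDS

In this section, we compare DUP and the usual PCs with all implementations.

### 5.1 SMALL BATCHES

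**Theorem 5.1.** *Every gradient-forming implementation on $P=pL$ devices with load $F$ has*

$$Q\ge\frac12\left(\min\Big\{\frac{Bd}{\sqrt p},\frac{d^2}{2p}\Big\}-F\right).$$

*In particular, if it is balanced, $p\ge4$ and $B\le d/(2\sqrt p)$, then $Q\ge Bd/(4\sqrt p)$.*

**Corollary 5.2.** *Suppose that the conditions of Thm. 4.1 hold and $B\le d/(2\sqrt p)$. Then every balanced gradient-forming implementation has $\Omega(p^{2/\omega_0-1/2})$ times the peak traffic of DUP.*

With classical multiplication, the factor is $\Omega(p^{1/6})$. The matrix multiplication exponent $\omega$, which is the infimum of the attainable $\omega_0$, is less than $2.372$ (Alman et al., 2025). This gives a factor $\Omega(p^{0.343})$. The separation holds even when the competing implementation uses fast multiplication, coding and unlimited memory.

**Theorem 5.3.** *If $B\le d$, every implementation on $P=pL$ devices with load $F\le Bd/2$ has $Q\ge Bd/(8p)$.*

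Hence, if $\omega=2$, DUP comes within a factor $O(p^\xi)$ of optimal for every $\xi>0$. Conversely, any polynomial improvement of Thm. 5.3 throughout the range of Thm. 4.1 would prove $\omega>2$. We prove both theorems in App. C.

### 5.2 LARGE BATCHES

Consider a PC without TP, whose degrees satisfy $\texttt{dp}\cdot\texttt{pp}=P$, $\texttt{dp}\mid B$ and $\texttt{pp}\mid L$. It is balanced. It performs a Ring All-Reduce of the gradient and passes each token across each stage boundary twice, so

$$C_{\mathrm{PC}}=2\Theta(\texttt{dp}-1)+2\Lambda(\texttt{pp}-1).\tag{5}$$

Over real degrees, the minimum is $4\sqrt{P\Theta\Lambda}-2\Theta-2\Lambda$. It is attained at $\texttt{dp}^*=\sqrt{P\Lambda/\Theta}$ and $\texttt{pp}^*=\sqrt{P\Theta/\Lambda}$. We show that nearly the same expression bounds every implementation.

**Theorem 5.4.** *Let $B\ge2d$ and $\varepsilon=\sqrt{Pd/(LB)}$. Consider an implementation with load at most $NB/P$, on any number of devices. If no pair is touched by two devices in the same step, then*

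$$C\ge\Big(1-2.2\,\varepsilon-\frac dB\Big)\,4\sqrt{P\Theta\Lambda}-2\Theta-2\Lambda.$$

*Without this condition, the same bound holds with $3\Theta$ in place of $2\Theta$.*

The extra devices may act as parameter servers, and the second claim covers recomputation on other devices.

**Corollary 5.5.** *Let $P\ge2$, and suppose that $\texttt{dp}^*$ and $\texttt{pp}^*$ are integers dividing $B$ and $L$ respectively. Then every balanced implementation has $C\ge(1-12\varepsilon)\,C_{\mathrm{PC}}$, where $C_{\mathrm{PC}}$ is evaluated at these degrees.*

We prove both statements in App. D.

**A numerical illustration.** The largest experiment of Anonymous (n.d.) has $P=32$, $d=4096$, $\Theta\approx7\times10^9$ and up to $2^{18}$ tokens per batch. For a network of our form with these sizes, $\varepsilon\approx0.049$ and $\texttt{dp}^*\approx2.2$. Thm. 5.4 then requires $3.8\times10^{10}$ words per step. The PC selected by OPPA, $(\texttt{dp},\texttt{tp},\texttt{pp})=(2,1,16)$, costs $4.6\times10^{10}$ words under Eq. (5). That experiment trains a transformer, so the comparison shows only that our error terms are moderate at realistic sizes.

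## 6 CONCLUSION

We have compared parallelism configurations with all implementations of exact SGD in the model of Definition 3.1. For small batches, forming the gradient costs a polynomial factor in communication, which deferred updates avoid. For large batches, DP and PP at their ideal degrees are optimal up to a vanishing fraction of their traffic. The exact cost between these two regimes remains open.

## REFERENCES

H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 1980.

H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse. Tight memory-independent parallel matrix multiplication communication lower bounds. 2022. arXiv:2205.13407.

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *Proc. SODA*, 2025.

Anonymous. Configuring parallel training of neural networks using Bayesian optimization. Manuscript under review, n.d.

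G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz. Communication-optimal parallel algorithm for Strassen's matrix multiplication. In *Proc. SPAA*, 2012.

A. Devarakonda and J. Demmel. Avoiding communication in logistic regression. In *Proc. HiPC*, 2020.

E. Erdil and D. Schneider-Joseph. Data movement limits to frontier model training. 2024. arXiv:2411.01137.

A. Gholami, A. Azad, P. Jin, K. Keutzer, and A. Buluç. Integrated model, batch and domain parallelism in training neural networks. In *Proc. SPAA*, 2018.

Y. Huang et al. GPipe: Efficient training of giant neural networks using pipeline parallelism. In *Proc. NeurIPS*, 2019.

K. Irie, R. Csordás, and J. Schmidhuber. The dual form of neural networks revisited. In *Proc. ICML*, 2022.

D. Irony, S. Toledo, and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *Journal of Parallel and Distributed Computing*, 2004.

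G. Kalai, E. Nevo, and I. Novik. Bipartite rigidity. *Transactions of the AMS*, 2016.

W. F. McColl and A. Tiskin. Memory-efficient matrix multiplication in the BSP model. *Algorithmica*, 1999.

S. Rajbhandari, J. Rasley, O. Ruwase, and Y. He. ZeRO: Memory optimizations toward training trillion parameter models. In *Proc. SC*, 2020.

A. Rosén and F. Urrutia. A new approach to multi-party peer-to-peer communication complexity. In *Proc. ITCS*, 2019.

P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. In *Proc. FOCS*, 2004.

M. Shoeybi et al. Megatron-LM: Training multi-billion parameter language models using model parallelism. 2020. arXiv:1909.08053.

A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 2010.

P. Xie et al. Lighter-communication distributed machine learning via sufficient factor broadcasting. In *Proc. UAI*, 2016.

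Y. Zhou and H. Sun. On the computation rate of All-Reduce. 2026. arXiv:2602.22482.

## A DETAILED DISCUSSION OF DUP

### A.1 OPERATIONS ON ENCODED MATRICES

Let $n=d/k$. We cut a matrix into a $k\times k$ array of *tiles*, according to the residues modulo $k$ of its row and column indices. The $t$-th tensor power of the bilinear algorithm gives linear maps $\mathsf E,\mathsf E'$ from $k^2$ tiles to $p$ tiles, and a linear map $\mathsf D$ in the other direction, such that

$$UY=\mathsf D\big((\mathsf E(U)_j\,\mathsf E'(Y)_j)_{j=1}^p\big).$$

A matrix $U\in\mathbb R^{d\times d}$ is *stored* if device $j$ holds $\mathsf E(U)_j\in\mathbb R^{n\times n}$. All matrices in $\mathbb R^{d\times k}$ are kept unencoded in one fixed layout, with $kd/p$ entries per device.

**Lemma A.1.** *Let $U$ be stored and $Y\in\mathbb R^{d\times k}$. Each of the following operations costs $O(n)$ words and $O(n^2)$ arithmetic operations per device.*

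1. *Multiply: compute $UY$.*
2. *Write: replace columns $ik+1,\dots,ik+k$ of $U$ by $Y$, or replace those rows by $Y^\top$.*

*Proof.* We first apply $\mathsf E$, $\mathsf E'$ or $\mathsf D$ to tiles of $n$ words. Each map is a Kronecker power, so it factors into $t$ stages. The arrays between stages have $p(n_0^2/r_0)^e$ tiles for $e=0,\dots,t$. In each stage, every word depends on, and influences, at most $r_0$ words.

Spread each array evenly over the devices, placing the array of $p$ tiles one tile per device. Summed over the stages, the cost to the busiest device is

$$O\Big(\sum_{e=0}^t\big\lceil n(n_0^2/r_0)^e\big\rceil\Big)=O(n).$$

Here the ceilings cost at most a factor of two, because the smallest term is $nk^2/p=kd/p\ge1$.

To multiply, apply $\mathsf E'$ to $Y$, perform one local $n\times n$ matrix-vector product, and apply $\mathsf D$.

A write changes column $i+1$ of every tile of $U$. It therefore changes only that column of $\mathsf E(U)_j$, and the new column is $\mathsf E(Y)_j$. Rows are handled in the same way. □

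### A.2 PROOF OF THM. 4.1

Let $W$ be the matrix with rows $w_u$, or the matrix with columns $v_u$, in one block. We store $\bar W,D,X$ and their transposes. Eqs. (1) and (2) need only the products

$$WY=\bar WY+D(X^\top Y),\qquad W^\top Y=\bar W^\top Y+X(D^\top Y),$$

each of which takes three multiplies.

The arrays $z,a,h,\delta$ share a layout, so calls are local and every device touches $Bd/p$ pairs per step. Residual additions are local too. Passing a microbatch to the next block costs $kd/p\le n$ words per device.

At the end of a step, we append the factors in Eq. (3) with $O(B/k)$ writes, absorbing $-\eta$ into $D$. This preserves Eq. (4), so all presented values are exact.

To merge, we apply $W$ to the $d/k$ consecutive slices of the identity matrix. We write the results into fresh copies of $\bar W$ and $\bar W^\top$, and then set $D=X=0$. This takes $O(d/k)$ operations once every $\lfloor d/B\rfloor\ge d/(2B)$ steps.

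On average, a step thus uses $O(B/k)$ operations of Lemma A.1. Per device, this is $O(Bd/k^2)$ words and $O(Bd^2/k^3)$ arithmetic operations. Now use $k^2=p^{2/\omega_0}$ and $k^3\ge p$. The stored matrices take $O(n^2)$ words per device, and the saved activations take $O(Bd/p)=O(n^2)$.

Finally, run all forward microbatches through the pipeline and then all backward ones, with the blocks in lockstep. This takes $2(B/k+L-1)$ slots, each consisting of $O(1)$ operations of Lemma A.1. Writes and merges run simultaneously in all blocks. When $B\ge Lk$, the average total is again $O(B/k)$ operations. □

## B TECHNICAL LEMMAS ON RANKS

### B.1 LINEARIZING AN IMPLEMENTATION

Fix the initial weights, and regard the data words and the answers as variables. Differentiate at any point, writing a dot for a differential. By the chain rule, every word becomes a linear form. This form lies in the span of the forms that its holder has received, loaded or been told. The same remains true if the variables are restricted to a subspace.

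At a point where all $h$ and $\delta$ are zero, the weights do not move, $x_{\ell,b}=x_b$ and $g_{\ell,b}=g_b$. With superscripts for steps, we have $\dot w^1_u=\dot v^1_u=0$ and

$$\dot z^s_{u,b}=\langle\dot w^s_u,x^s_b\rangle+\langle w_u,\dot x^s_b\rangle+\sum_{\ell(u')<\ell(u)}\langle w_u,v_{u'}\rangle\dot h^s_{u',b},\tag{6}$$

$$\dot a^s_{u,b}=\langle\dot v^s_u,g^s_b\rangle+\langle v_u,\dot g^s_b\rangle+\sum_{\ell(u')>\ell(u)}\langle v_u,w_{u'}\rangle\dot\delta^s_{u',b},\tag{7}$$

$$\dot w^{s+1}_u-\dot w^s_u=-\eta\sum_b\dot\delta^s_{u,b}x^s_b,\qquad\dot v^{s+1}_u-\dot v^s_u=-\eta\sum_b\dot h^s_{u,b}g^s_b.\tag{8}$$

### B.2 THE RANK OF AN ARBITRARY SET OF PAIRS

A family in $\mathbb R^r$ is in *general position* if any $r$ or fewer of its members are linearly independent. Let $(\alpha_u)$ and $(\beta_b)$ be two such families. For a set $E$ of pairs, let $\rho(E)$ be the rank of the forms

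$$\langle\dot\alpha_u,\beta_b\rangle+\langle\alpha_u,\dot\beta_b\rangle,\qquad(u,b)\in E,$$

in the independent variables $\dot\alpha_u,\dot\beta_b\in\mathbb R^r$. For a set $G$ of pairs, let $\nu(G)=\sum_u\min\{r,\deg_G u\}$. Define

$$\psi_r(m)=\min_{n\in\mathbb N,\ n\ge2r}\ r\Big(n+\frac mn\Big)-2r^2.$$

This function is concave and nondecreasing, and it equals $m/2$ on $[0,4r^2]$. By the AM–GM inequality,

$$\psi_r(m)\ge2r\sqrt m-2r^2,\qquad\text{and hence}\qquad\psi_r(m)\ge\min\{r\sqrt m,\ m/2\}.\tag{9}$$

**Lemma B.1.** *If $G\subseteq E$, then $\rho(E)+\nu(G)\ge\psi_r(|E|+|G|)$.*

*Proof.* Form a bipartite graph with an edge $ub$ for each pair in $E$ and an edge $u^*b$ for each pair in $G$, where $u^*$ is a new copy of $u$. We use induction on its number of edges $m$. The case $m=0$ is trivial.

Choose a vertex of least positive degree $c$, preferring a starred vertex in case of a tie. Its $c$ neighbors each have degree at least $c$, so $m\ge c^2$. Delete its edges. We claim that $G\subseteq E$ still holds and that $\rho+\nu$ falls by at least $\min\{r,c/2\}$.

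- If the vertex is $u^*$, then $\nu$ falls by $\min\{r,c\}$.
- If it is $u$, then $u^*$ is isolated, by the tie rule. Only the deleted forms involve $\dot\alpha_u$. By general position, $\rho$ falls by at least $\min\{r,c\}$.
- If it is $b$, then at least $c/2$ of the deleted edges come from $E$. Only their forms involve $\dot\beta_b$. So $\rho$ falls by at least $\min\{r,c/2\}$, and $\nu$ does not increase.

Let $n$ be the largest minimizer in the definition of $\psi_r(m-c)$. Comparing it with $n+1$ gives $n(n+1)>m-c\ge c(c-1)$, so $n\ge c$. Since also $n\ge2r$,

$$\psi_r(m)\le\psi_r(m-c)+rc/n\le\psi_r(m-c)+\min\{r,c/2\}.$$

This completes the induction. □

### B.3 CHARGING BOTH SENDERS AND RECEIVERS

Consider $J\ge2$ devices that own disjoint sets of variables. Let $\mathcal X_j$ be the space of linear forms in the variables of device $j$, and let $\pi_j$ be the projection from $\bigoplus_i\mathcal X_i$ onto $\mathcal X_j$. In a *linear protocol*, device $j$ knows a subspace $\mathcal K_j$, which is initially $\mathcal X_j$. A message is a form known to the sender, and it is added to the receiver's subspace.

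**Lemma B.2.** *Suppose that at the end of a linear protocol each device $j$ knows a subspace $\mathcal Y_j$, and let $\mathcal Y=\sum_j\mathcal Y_j$. Then the number of messages is at least*

$$\sum_j\dim\mathcal Y_j+\sum_j\dim\pi_j\mathcal Y-2\dim\mathcal Y.$$

*Proof.* Let $\mathcal T$ be the span of the messages so far. We always have $\mathcal K_j\subseteq\mathcal X_j+\mathcal T$. A message from $i$ therefore enlarges $\mathcal T$ by at most one vector of $\mathcal X_i$, and so $\mathcal T=\bigoplus_j(\mathcal T\cap\mathcal X_j)$. Define

$$\mathcal U_j=\{y\in\mathcal Y:\pi_jy\in\mathcal T\},\qquad\mathcal V_j=\bigcap_{i\ne j}\mathcal U_i,\qquad\mathcal V=\sum_j\mathcal V_j,\qquad\mathcal I=\bigcap_j\mathcal U_j.$$

These spaces only grow. They satisfy $\mathcal K_j\cap\mathcal Y\subseteq\mathcal V_j$ and $\mathcal V\subseteq\mathcal V_j+\mathcal U_j$ for every $j$. We use the potential

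$$\Phi=\sum_j\dim(\mathcal K_j\cap\mathcal Y)+\sum_j\dim\mathcal U_j-\dim\mathcal V-\dim\mathcal I.$$

*One message raises $\Phi$ by at most one.* Let $i$ send $\mu$ to $j$, and use primes for the spaces afterwards. Among the positive terms, only $\mathcal K_j\cap\mathcal Y$ and $\mathcal U_i$ can grow, each by at most one dimension. Suppose that both grow. Then $\pi_i\mu\notin\mathcal T$, and there is a vector $y=\mu+\kappa\in\mathcal Y$ with $\kappa\in\mathcal K_j$.

Since $\pi_i\kappa\in\mathcal T$, we have $y\notin\mathcal U_i$. On the other hand, $y\in\mathcal V_j'\subseteq\mathcal U_i'$. If $y\notin\mathcal V$, then $\mathcal V$ grows. Otherwise, write $y=y_1+y_2$ with $y_1\in\mathcal V_i$ and $y_2\in\mathcal U_i$. Then $y_1\in\mathcal U_i'\setminus\mathcal U_i$, so $y_1\in\mathcal I'\setminus\mathcal I$ and $\mathcal I$ grows. In both cases, the net increase is at most one.

*Initial value.* At the start, $\mathcal K_j\cap\mathcal Y=\mathcal V_j=\mathcal X_j\cap\mathcal Y$. The sum of these spaces is direct, and $\mathcal I=0$. Hence

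$$\Phi=J\dim\mathcal Y-\sum_j\dim\pi_j\mathcal Y.$$

*Final value.* At the end, $\mathcal Y_j\subseteq\mathcal V_j$, so $\mathcal V=\mathcal Y$. The natural map $\mathcal Y\to\bigoplus_j\mathcal Y/\mathcal U_j$ has kernel $\mathcal I$. It is onto, because $\mathcal V_j$ maps onto the $j$-th summand and to zero in the others. Thus $\sum_j\dim\mathcal U_j=(J-1)\dim\mathcal Y+\dim\mathcal I$, and

$$\Phi\ge\sum_j\dim\mathcal Y_j+(J-2)\dim\mathcal Y.$$

Subtracting the initial value proves the lemma. □

## C PROOFS FOR SMALL BATCHES

### C.1 PROOF OF THM. 5.1

Fix a step $s$. During steps $s$ and $s+1$, some device $j$ holds the gradients or updated values of at least $Nd/P=d^2/p$ coordinates of the vectors $w_u$.

Set $h^s=0$, and vary only $\delta^s$ and $x^s$. The gradient of coordinate $i$ of $w_u$ is then $\langle\alpha_u,\beta_i\rangle$, where

$$\alpha_u=(\delta^s_{u,b})_b\in\mathbb R^B,\qquad\beta_i=\big((x^s_b)_i\big)_b\in\mathbb R^B.$$

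The differential of the updated value is $-\eta$ times that of the gradient. Differentiate at a point where both families are in general position. By Lemma B.1 with $r=B$ and $G=\emptyset$, device $j$ holds forms of rank at least $\psi_B(d^2/p)$.

Everything it held before step $s$ is constant, and it is told at most $F$ varying answers. It therefore receives or loads at least $\psi_B(d^2/p)-F$ words in steps $s$ and $s+1$. Averaging over $s$ and applying Eq. (9) gives the first claim.

Under the additional conditions, the minimum in the theorem equals $Bd/\sqrt p$, and $F=Bd/p\le Bd/(2\sqrt p)$. This gives the second claim. □

Corollary 5.2 follows by dividing this bound by that of Thm. 4.1, where $p\ge r_0>4$.

### C.2 PROOF OF THM. 5.3

Fix $s\ge2$. Some device $j$ touches a set $E$ of at least $Bd/p$ pairs in step $s$. Let $U$ be the set of neurons for which $j$ touches more than $B/2$ pairs in step $s-1$. Then $|U|\le2F/B\le d$. We differentiate at a point with $h=\delta=0$ and with $(w_u)$ in general position.

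Suppose first that at least half of the pairs in $E$ have their neuron in $U$. Vary only $x^s$. By Eq. (6), these pairs have $\dot z^s_{u,b}=\langle w_u,\dot x^s_b\rangle$. These forms are independent because $|U|\le d$.

Otherwise, average over the cyclic shifts of the $B$ tokens. For some shift $c$, at least $|E|/4$ pairs $(u,b)\in E$ are such that $j$ does not touch $(u,b+c)$ in step $s-1$. Since $B\le d$, we may take standard basis vectors $x_b^{s-1}=e_b$ and $x_b^s=e_{b+c}$, with indices modulo $B$. Vary only the corresponding answers $\delta^{s-1}_{u,b+c}$. Eqs. (6) and (8) give $\dot z^s_{u,b}=-\eta\,\dot\delta^{s-1}_{u,b+c}$, and these forms are independent.

In both cases, $j$ holds at least $|E|/4$ independent forms and is told no varying answer. It therefore receives or loads at least $Bd/(4p)$ words in steps $s-1$ and $s$. Averaging over $s$ proves the theorem. □

## D PROOFS FOR LARGE BATCHES

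### D.1 INTUITION BEHIND THE BOUND

Consider a device that handles $n_1$ neurons on $n_2$ tokens. It receives about $2dn_2$ words describing its tokens and $2dn_1$ words describing its weights. It also sends about $2dn_1$ words of gradient information. Minimizing $2dn_2+4dn_1$ subject to $n_1n_2=F$ gives the leading term of the theorem.

By $\boxed{\text{B}}$, this calculation is not a proof. The set of pairs need not be a rectangle, which Lemma B.1 handles. One word might carry both outgoing gradients and incoming weights, which Lemma B.2 handles. The latter lemma is useful only when the joint rank of all outputs is small. We arrange this by perturbing only in directions that other devices cannot see until the weights change.

### D.2 PROOF OF THM. 5.4

Write $F=NB/P$ for the bound on the load, so that $\varepsilon=d/\sqrt F$. We may assume $2.2\,\varepsilon<1$. Consider the first $S$ steps, and let $T$ be the number of words sent in them.

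We differentiate at a point with $h=\delta=0$ where $(w_u)$, $(v_u)$, and each of the families $(x_b^s)_b$ and $(g_b^s)_b$ are in general position. Let $E^z_{j,s}$ be the set of pairs that device $j$ touches in step $s$. Let $E^a_{j,s}\subseteq E^z_{j,s}$ be the set on which it makes a backward call.

**Step 1: Most private perturbations are invisible within their step.** Call $\dot\delta^s_{u,b}$ *private to $j$* if $j$ is the only backward caller of the pair. Call $\dot h^s_{u,b}$ *private to $j$* if $j$ is the only device that touches the pair.

For each $j,s,b$, consider the vectors $(\dot\delta^s_{u,b})_u$ supported on variables private to $j$. Let $\mathcal N^\delta_{j,s,b}$ be the subspace on which the last sum in Eq. (7) vanishes for every $u$ with $(u,b)\in\bigcup_{i\ne j}E^a_{i,s}$. Define $\mathcal N^h_{j,s,b}$ in the same way, using $\dot h$, Eq. (6) and the sets $E^z_{i,s}$.

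We claim that the codimensions of all these subspaces sum to at most $T$. Vary only the variables private to $j$. Every form held by another device then lies in the span of the messages sent by $j$. So the map from these variables to the values presented by other devices has rank at most the number of those messages.

This map is block triangular with respect to steps, because $\dot w^s$ and $\dot v^s$ depend only on earlier steps. Each diagonal block is the direct sum of the maps whose kernels we just defined. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Summing over $j$ proves the claim.

Fix an order on the neurons. Let $G^z_{j,s}$ be the set of pairs $(u,b)$ such that some vector of $\mathcal N^\delta_{j,s,b}$ has its first nonzero coordinate at $u$. Define $G^a_{j,s}$ from $\mathcal N^h_{j,s,b}$ in the same way. By the definition of privacy, $G^z_{j,s}\subseteq E^z_{j,s}$ and $G^a_{j,s}\subseteq E^a_{j,s}$.

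A subspace has as many first nonzero positions as its dimension. Hence, over any set of steps, the total size of the sets $G$ is at least the number of private variables in those steps minus $T$.

**Step 2: A restricted linear protocol.** In each step $s$, choose a set $R_s$ of $d$ *reserved* tokens. We assign the variables as follows.

- Each data variable belongs to the device that loads it.
- A new device $0$ owns all $\dot h$ and $\dot\delta$ of reserved tokens. It sends each of them to every device that would be told it.
- For an unreserved token, the variables private to $j$ are restricted to $\mathcal N^\delta_{j,s,b}$ and $\mathcal N^h_{j,s,b}$. Coordinates on these spaces belong to $j$. The variables $\dot h,\dot\delta$ that are private to no device are set to zero.

This gives a linear protocol. Let $e_s(u,b)$ be the number of sets among the $E^z_{j,s}$ and $E^a_{j,s}$ that contain $(u,b)$. The protocol has at most

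$$T+\sum_s\sum_u\sum_{b\in R_s}e_s(u,b)$$

messages. Below, a hat on a set of pairs means that its reserved tokens are removed.

Let $\mathcal Y_0=0$. For $j\ne0$, let $\mathcal Y_j$ be spanned by the data variables of $j$ and, for all $s$, by the forms

$$\langle\dot w^s_u,x^s_b\rangle+\langle w_u,\dot x^s_b\rangle\quad\text{on }\hat E^z_{j,s},\qquad\langle\dot v^s_u,g^s_b\rangle+\langle v_u,\dot g^s_b\rangle\quad\text{on }\hat E^a_{j,s}.$$

Device $j$ knows these forms. It presents the forms in Eqs. (6) and (7), and by Step 1 their last sums now involve only its own variables.

**Step 3: Computing the ranks.** Every pair receives a backward call, and each step has at least $d$ unreserved tokens. So $\mathcal Y$ is spanned by the data variables together with the coordinates of $\dot w^s_u$ and $\dot v^s_u$ for $2\le s\le S$.

These forms are independent. Indeed, the reserved $x_b^s$ form a basis, as do the reserved $g_b^s$, so device $0$ can produce any increments in Eq. (8). Therefore

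$$\dim\mathcal Y=2S\Lambda+(S-1)\Theta,\qquad\dim\pi_0\mathcal Y=(S-1)\Theta.$$

With $\rho$ and $\nu$ as in App. B.2 for $r=d$, the same independence gives

$$\dim\mathcal Y_j\ge\sum_{s=2}^S\big[\rho(\hat E^z_{j,s})+\rho(\hat E^a_{j,s})\big].$$

Next, $\dim\pi_j\mathcal Y$ is the rank of the map from the variables of $j$ to the data variables and the weight increments. Fix $s<S$. For each neuron $u$, select as many of its pairs in $\hat G^z_{j,s}$ as possible, up to $d$. Each selected pair $(u,b)$ gives a perturbation in $\mathcal N^\delta_{j,s,b}$ whose increment is zero at earlier neurons and a nonzero multiple of $x^s_b$ at $u$.

By triangularity and general position, these $\nu(\hat G^z_{j,s})$ increments are independent. The same holds for $\hat G^a_{j,s}$. The data variables, the different steps and the two kinds of weights occupy disjoint coordinates. Including device $0$, we obtain

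$$\sum_j\dim\pi_j\mathcal Y\ge\dim\mathcal Y+\sum_{j\ne0}\sum_{s=1}^{S-1}\big[\nu(\hat G^z_{j,s})+\nu(\hat G^a_{j,s})\big].$$

Let $\lambda=\sqrt2\,\varepsilon-\varepsilon^2>0$. By concavity and Eq. (9), $\psi_d(m)\ge\lambda m$ for $0\le m\le2F$. Lemmas B.2 and B.1 now give

$$T+\sum_s\sum_u\sum_{b\in R_s}e_s(u,b)\ \ge\ \lambda\sum_{s=2}^{S-1}\sum_{j\ne0}\sum_{c\in\{z,a\}}\big(|\hat E^c_{j,s}|+|\hat G^c_{j,s}|\big)-S(\Theta+2\Lambda).\tag{10}$$

**Step 4: Averaging.** Choose each $R_s$ uniformly at random. The sets without hats do not depend on this choice. Let $\tau=d/B$ and $\lambda'=(1-\tau)\lambda$, and let $q_s(u,b)\in\{0,1,2\}$ be the number of private variables of a pair. Taking expectations in Eq. (10) and using Step 1 gives

$$(1+\lambda')T\ge\sum_{s=2}^{S-1}\sum_{u,b}\big[\lambda'(e_s+q_s)-\tau e_s\big]-S(\Theta+2\Lambda)-O(1).\tag{11}$$

The last term comes from steps $1$ and $S$, and is bounded independently of $S$.

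If each pair is touched by one device, then $e_s=q_s=2$. We divide by $S$, let $S\to\infty$, and use $2NB\tau=\Theta$ to get

$$(1+\lambda')C\ge4NB\lambda'-2\Theta-2\Lambda.\tag{12}$$

In general, suppose that a pair is touched by $i$ devices and has $i'$ backward callers, where $1\le i'\le i$. Then

$$e_s+q_s=i+i'+\mathbb 1[i=1]+\mathbb 1[i'=1]\ge4.$$

If $\lambda'\ge\tau$, each bracket in Eq. (11) is at least $4(\lambda'-\tau)$. This yields Eq. (12) with $3\Theta$ in place of $2\Theta$. If $\lambda'<\tau$, that version holds trivially, since its right side is negative.

Finally, $4NB\lambda=(1-\varepsilon/\sqrt2)\,4\sqrt{P\Theta\Lambda}$ and $\lambda'\le\sqrt2\,\varepsilon$. So Eq. (12) implies

$$\frac{C+2\Theta+2\Lambda}{4\sqrt{P\Theta\Lambda}}\ge\frac{(1-\varepsilon/\sqrt2)(1-\tau)}{1+\sqrt2\,\varepsilon}\ge1-2.2\,\varepsilon-\tau.$$

The version with $3\Theta$ follows in the same way. □

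### D.3 PROOF OF COROLLARY 5.5

We may assume $\varepsilon<1/12$. Since $\varepsilon=\sqrt2\,\texttt{dp}^*d/B$, we have $d/B\le\varepsilon/\sqrt2$, and in particular $B\ge2d$. A balanced implementation touches each pair on exactly one device. With $C_0=4\sqrt{P\Theta\Lambda}$, Thm. 5.4 therefore gives $C\ge C_{\mathrm{PC}}-3\varepsilon C_0$. Since $P\ge2$,

$$C_{\mathrm{PC}}=C_0\Big(1-\frac1{2\,\texttt{dp}^*}-\frac1{2\,\texttt{pp}^*}\Big)\ge\frac{C_0}4,$$

and the claim follows. □

## E LIMITATIONS

Our bounds count words. They do not account for latency, network topology or kernel efficiency, so they do not replace the measurements made by a tuner. They concern exact real arithmetic with a fixed schedule, and do not cover quantization, approximate updates or data-dependent sparsity. The network has no attention or normalization layers.

DUP uses $O(p^{1-2/\omega_0})$ times the memory of the weights and relies on the low-rank form of the SGD update. It does not apply to entrywise optimizers such as Adam. Its advantage is asymptotic and occurs at batch sizes below the width, which is not the regime of current language model pretraining. We have not measured its constants or studied its numerical stability. Without assuming $\omega=2$, a factor $O(p^{0.157})$ remains between Thms. 4.1 and 5.3.
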